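# An Asymptotically Exact Lower Bound on Channel-Aware Age of Information When Every Sensor's Share Is Small

Claude

*Autonomous unpublished manuscript*

**Abstract.** Channel-Aware Age of Information (CA-AoI), introduced by Dedhia and Moharir, counts the transmission opportunities that a sensor has lost since its last delivery. For sensors with independent ON-OFF channels and one transmission per slot, we bound the weighted CA-AoI from below by a convex program that accounts for collisions between ON sensors. The bound holds with full, partial or no channel state information (CSI), and is always within a factor 2 of the optimum. If a solution of the program gives no sensor more than a fraction $\delta$ of the slots, the bound is exact up to a factor $1+O(\delta^{1/73})$, uniformly in the number of sensors, the weights and the load. Under full CSI this condition holds whenever all ON probabilities are at most $\delta$. For $n$ identical sensors with CSI and ON probability $1/n$, the optimal mean age tends to $0.4297\ldots$, whereas the earlier bound and Whittle's relaxation both give zero. We also show that under full CSI the Whittle index policy of Dedhia and Moharir can lose an unbounded factor, and is not asymptotically optimal even on identical channels.

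## I. Introduction

Dedhia and Moharir [1] proposed CA-AoI so that a sensor is not penalized for slots in which its channel is OFF. They gave lower bounds, Whittle index policies and randomized policies, and noted that the lower bounds might be tightened. We ask how far they can be tightened.

The question is most delicate when channels are poor, which is the case the metric was designed for. Consider $n$ sensors with CSI, each ON with probability $1/n$. On average one sensor is ON per slot. A relaxation that imposes the channel constraint only on average therefore serves every opportunity and reports a cost of zero. The true cost comes entirely from *collisions*, that is, slots in which several sensors are ON. It depends on how often collisions occur and also on the ages of the sensors involved. We give a relaxation that captures both effects.

### A. Our Contributions

- We derive a lower bound $\mathcal L^\star$ that holds in all three CSI models and dominates the bounds of [1]. The optimal cost lies in $[\mathcal L^\star,2\mathcal L^\star]$, and the factor 2 is best possible (Theorem 1).
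- We show that when all shares of the slots are at most $\delta$, any feasible point of the relaxation can be attained within a factor $1+O(\delta^{1/73})$, for all sensors simultaneously (Theorem 2). The guarantee is multiplicative even for mean ages far below one. This is our main result.
- For full CSI, vanishing ON probabilities and weights proportional to them, we compute the limiting optimum explicitly (Theorem 3).
- Under full CSI, we show that every memoryless policy that ignores the channel statistics has an unbounded approximation ratio. We also show that the Whittle index policy can stay bounded away from the optimum on identical channels (Theorem 4).

### B. Related Work

To our knowledge, [1] contains the only published lower bounds for CA-AoI. For ordinary AoI, bounds based on delivery rates lead to constant-factor guarantees without CSI [2] and with CSI [3]. The factor 2 in Theorem 1 follows that pattern, using the rate region of Tassiulas and Ephremides [4]. Whittle's relaxation [5] remains the usual benchmark for randomly available sources [6]. Its classical asymptotic optimality results let the number of channels grow with the number of sources [7], [8]. Here there is one channel, and neither that relaxation nor the rate region gives the right limit.

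Our constraints are modeled on Border's conditions for reduced-form auctions [9], with ages in the role of bidders' types. Similar exponential constraints appear in online stochastic matching [10]. In Border's theorem the types are independent and have given laws, whereas a scheduler both shapes the laws of the ages and correlates them. The idea of steering a real system by simulated single-arm processes is taken from Hong et al. [11]. With one transmission per slot, our simulated processes must interact, and the main work is to control that interaction.

## II. Setting

### A. Communication and Channel Model

There are $n$ sensors, and at most one is scheduled in each slot. The channel states $\Lambda_i(t)\in\{0,1\}$ are independent across sensors and slots, with $\mathbb P(\Lambda_i(t)=1)=p_i>0$. A sensor *updates* if it is scheduled while ON.

### B. CSI Models

The scheduler sees the current states of the sensors in a set $n^+$, but not of those in the complement $n^-$. Either set may be empty. The statistics $p_i$ are known. Our lower bound allows the scheduler to know all past channel states. Our policies observe a sensor in $n^-$ only when they schedule it.

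Call sensor $i$ *available* if $i\in n^-$, or if $i\in n^+$ and it is ON. This has probability
$$q_i=p_i\quad(i\in n^+),\qquad q_i=1\quad(i\in n^-).$$
Without loss of generality, only available sensors are scheduled.

### C. Metric and Objective

The CA-AoI starts at $X_i(1)=0$. It is unchanged in an OFF slot, drops to 0 after an update, and grows by one in any other ON slot. For weights $w_i>0$,
$$J^\pi=\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\sum_i w_i\,\mathbb E_\pi X_i(t),\qquad J^*=\inf_\pi J^\pi .$$

## III. Main Results and Discussion

The proofs are in the Appendix. We write $\mathbb N=\{0,1,\dots\}$ and $z(S)=\sum_{x\in S}z(x)$.

### A. Universal Lower Bound

**Definition 1 (Feasible profile).** A *profile* assigns to each sensor a nonincreasing probability mass function $\mu_i$ on $\mathbb N$ with finite mean $m_i$. Put
$$r_i(x)=q_i\big(\mu_i(x)-\mu_i(x+1)\big),\qquad \rho_i=r_i(\mathbb N)=q_i\mu_i(0).$$
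We call $\rho_i$ the *share* of sensor $i$. The profile is *feasible* if $\sum_i\rho_i\le1$ and, for all sets $S_i\subseteq\mathbb N$,
$$\sum_{i:\,q_i<1} r_i(S_i)\ \le\ 1-\prod_{i:\,q_i<1}(1-q_i)^{\mu_i(S_i)}.\tag{1}$$
Let $\mathcal L^\star$ be the minimum of $\sum_iw_im_i$ over feasible profiles.

Here $\mu_i$ represents the law of the age, and $r_i(x)$ the rate at which sensor $i$ is scheduled at age $x$. Constraint (1) says that a collection of sensor-age pairs can be served only when one of its members is ON. Its right side is concave, so the program is convex.

**Theorem 1.** *In every system, $\mathcal L^\star\le J^*\le2\mathcal L^\star$, and the constant 2 cannot be reduced. Moreover, for every policy of finite cost there is a feasible profile with $m_i\le\limsup_T\frac1T\sum_{t\le T}\mathbb EX_i(t)$ for all $i$.*

### B. A Scheduling Policy That Approaches the Bound

**Theorem 2.** *There is an absolute constant $C$ with the following property. For every system and every feasible profile with $\max_i\rho_i\le\delta$, some policy satisfies*
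$$\mathbb EX_i(t)\le\big(1+C\delta^{1/73}\big)\,m_i\qquad\text{for all } i \text{ and } t .$$
*In particular, if a minimizing profile has all shares at most $\delta$, then*
$$\mathcal L^\star\le J^*\le\big(1+C\delta^{1/73}\big)\mathcal L^\star .$$

The last hypothesis holds if each sensor either has CSI and $p_i\le\delta$, or is one of at least $1/\delta$ identical sensors. Indeed $\rho_i\le q_i$, and by convexity a minimizer can be averaged over identical sensors. For full CSI and small ON probabilities, Theorems 1 and 2 thus describe the whole trade-off between the sensors' mean ages, up to a factor $1+o(1)$ in each coordinate. The exponent is not optimized, and the result should be read as asymptotic.

We now describe the policy. Let
$$f(S)=1-\prod_{i\in S}(1-q_i),\qquad \mathcal P=\{z\ge0:\ z(S)\le f(S)\text{ for all sets }S\text{ of sensors}\}.$$
For each $z\in\mathcal P$ there is a random ordered list of sensors on which $i$ is the first available sensor with probability $z_i$ (Lemma 1). We call it a *$z$-list*. Feasibility implies $\rho\in\mathcal P$.

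Fix a large integer $K$ with $\delta\le K^{-73}$, and put
$$\varepsilon=1/K,\qquad\sigma=\varepsilon^2,\qquad\alpha_i=\mu_i(0),\qquad\beta_i=\frac1{2m_i+1}.$$
Each sensor carries a simulated *clock* $Y_i$ and a *demand* $h_i=h_i(Y_i)$. The clocks react to *virtual updates*, defined in Algorithm 1. There are three classes of sensors. Those in the first two classes necessarily have CSI, by (4) below.

- **Light** ($m_i\le\varepsilon$). The clock is constant and $h_i=\alpha_i$.
- **Medium** ($m_i>\varepsilon$ and $\beta_i>\varepsilon^8$). The clock lives on the support of $\mu_i$, with $h_i(y)=1-\mu_i(y+1)/\mu_i(y)$. It returns to 0 at a virtual update and grows by one in any other ON slot. Its reference law is $\mu_i$.
- **Heavy** ($\beta_i\le\varepsilon^8$). The clock lives on $\{1,\dots,K\}$, with $h_i(y)=K\beta_i\mathbf 1\{y=K\}$. Below $K$, it advances by one with probability $Kp_i\beta_i$ per slot, using a private coin. It returns to 1 at a virtual update. Its reference law is uniform.

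The clocks start independently from their reference laws. The *reduced demand* is $\tilde h_i=\alpha_i-\varepsilon(1-\alpha_i)$ for light sensors and $\tilde h_i=(1-\sigma)h_i$ for the others. A slot is *good* if $z=(q_i\tilde h_i)_i$ lies in $\mathcal P$, and *bad* otherwise.

**Algorithm 1 (one slot).**

1. In a good slot, draw a $z$-list and *nominate* its first available sensor. In a bad slot, nominate each available sensor independently with probability $\tilde h_i$.
2. Toss a *fallback coin* that succeeds with probability $\sigma$. If it succeeds or the slot is bad, schedule the first available sensor of an independent $\rho$-list. Otherwise schedule the nominee, if there is one.
3. Each non-light sensor tosses a private coin with success probability $(h_i-\tilde h_i)/(1-\tilde h_i)$. It has a *virtual update* if it is ON and either it was nominated or this coin succeeds. For an unscheduled sensor in $n^-$, use an independent Bernoulli($p_i$) variable in place of the unobserved channel state.
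4. Move the clocks. Then *refresh* each clock independently with probability $\gamma_i=\varepsilon p_i\beta_i$, by redrawing it from its reference law.

The list is recomputed in every slot so that each sensor's nomination probability depends only on its own clock. A fluctuation in one clock therefore does not bias any other clock. This keeps the clocks nearly uncorrelated and makes bad slots rare.

### C. An Explicit Limit

**Theorem 3.** *Fix $\lambda>0$. Consider systems with full CSI, $\sum_ip_i=\lambda$ and $w_i=p_i/\lambda$. As $\max_ip_i\to0$,*
$$J^*\to\frac1\lambda\sum_{x\ge1}\lambda_x,\qquad\text{where }\ \lambda_0=\lambda,\quad\lambda_{x+1}=\lambda_x-1+e^{-\lambda_x}.$$

Since $\lambda_{x+1}\le\lambda_x^2/2$, the terms eventually decay doubly exponentially, as in load balancing with two choices [12].

### D. Limits of Whittle Index Scheduling Policies

Under full CSI, the policy of [1] serves the ON sensor with the largest index $w_i(X_i+1)(X_i+2)/2$. Call a policy *memoryless and statistics-free* if its decision is a fixed, possibly randomized, function of the weights, the current ages and the current channel states. The Whittle and greedy policies of [1] for full CSI are of this kind.

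**Theorem 4.** *Assume full CSI.*

*(a) For every memoryless and statistics-free policy $\pi$ and every $\eta\in(0,1)$, there is a system of two unit-weight sensors with $\max_i p_i=\eta$ and $J^\pi\ge\frac{1-\eta^2}{3\eta}J^*$.*

*(b) There are $c>0$ and systems with a common ON probability $p\to0$ on which the Whittle index policy costs at least $(1+c)J^*$.*

By part (b), rescaling the index by a function of $p_i$ cannot make it asymptotically optimal. On both families of systems, the ratio of Algorithm 1 tends to one.

## IV. Discussion: Comparing the Bounds

Take $n$ sensors with CSI and $w_i=p_i=1/n$, and let $n\to\infty$.

| Quantity | Limit |
|---|---|
| Lower bound of [1] | $0$ |
| Whittle's relaxation | $0$ |
| Rate-region bound, i.e. (1) with each $S_i\in\{\emptyset,\mathbb N\}$ | $1/e=0.3678\ldots$ |
| $\mathcal L^\star$ and the optimum $J^*$ | $0.4297\ldots$ |
| Best stationary policy that sees only the channel states | $1/(e-1)=0.5819\ldots$ |

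For the third and fifth rows, the rate region lets each sensor use a fraction $\alpha\to1-1/e$ of its ON slots. The smallest mean of a profile with $\mu(0)=\alpha$ is then $1-\alpha$, while memoryless service gives $(1-\alpha)/\alpha$.

The age-dependent constraints in (1) matter only for sensors with CSI. Without CSI, the program reduces to the single constraint $\sum_i\mu_i(0)\le1$, and $\mathcal L^\star$ does not depend on the $p_i$.

## V. Conclusions

The program of Definition 1 determines the optimal CA-AoI within a factor 2 in every system, and within $1+o(1)$ when all shares are small. In the latter case no lower bound can improve on it by a constant factor. The true rate of convergence remains open, as does the existence of a simple index policy with the guarantee of Theorem 2.

## Appendix

### A. Preliminaries

**Lemma 1.** *A $z$-list exists for every $z\in\mathcal P$.*

*Proof.* The function $f$ is nondecreasing and submodular, with $f(\emptyset)=0$. By Edmonds' theorem [13], every vertex of $\mathcal P$ arises from a list $(i_1,\dots,i_k)$ of distinct sensors by setting
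$$z_{i_j}=f(\{i_1,\dots,i_j\})-f(\{i_1,\dots,i_{j-1}\})$$
and setting the other coordinates to zero. This difference is the probability that $i_j$ is the first available sensor on the list. Now write $z$ as a convex combination of vertices. ∎

**Lemma 2.** *Let a counter $Z$ start at 0 and change only in active slots, which occur with a fixed probability independently of the past. Suppose that in an active slot it is reset to 0 with conditional probability at least $b>0$, and otherwise grows by one. Then $\mathbb P(Z(t)\ge x)\le(1-b)^x$. In particular, $\mathbb EZ(t)\le(1-b)/b$ and $\mathbb E(Z(t)+1)^2\le2/b^2$.*

*Proof.* Let $a$ be the probability of an active slot. For $x\ge1$,
$$\mathbb P(Z(t+1)\ge x)\le(1-a)\mathbb P(Z(t)\ge x)+a(1-b)\mathbb P(Z(t)\ge x-1).$$
Use induction on $t$. ∎

We also need two inequalities. First, adding an independent uniform variable on $[0,1]$ to a sample from $\mu_i$ gives a density on $[0,\infty)$ bounded by $\alpha_i=\mu_i(0)$. Its mean $m_i+\frac12$ is therefore at least $1/(2\alpha_i)$, that is,
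$$\alpha_i\ge\beta_i=1/(2m_i+1).\tag{2}$$

Second, take sensors with $q_i\le\kappa\le\frac12$ and numbers $x_i\in[0,1]$, and let $N=\sum_i q_ix_i$. Since $q_i\le-\ln(1-q_i)\le(1+\kappa)q_i$ and $e^{-N}-e^{-(1+\kappa)N}\le\kappa Ne^{-N}\le\kappa$,
$$1-e^{-N}\le1-\prod_i(1-q_i)^{x_i}\le1-e^{-N}+\kappa.\tag{3}$$
The left inequality needs no bound on the $q_i$.

### B. Proof of Theorem 1

*Lower bound.* Fix a policy of finite cost, and define
$$\mu_i^T(x)=\frac1T\sum_{t\le T}\mathbb P(X_i(t)=x),\qquad r_i^T(x)=\frac1T\sum_{t\le T}\mathbb P(X_i(t)=x,\ i\text{ is scheduled}).$$
The laws $\mu_i^T$ have bounded means, and $r_i^T\le\mu_i^T$. Along a subsequence they therefore converge in $\ell^1$ to limits $\mu_i$ and $r_i$. Fatou's lemma gives the stated bound on $m_i$, and clearly $\sum_ir_i(\mathbb N)\le1$.

The age enters state $x+1$ when the sensor is ON and unscheduled at age $x$. It leaves that state whenever the sensor is ON. The numbers of entries and exits differ by at most one, and a scheduled sensor is ON with probability $p_i/q_i$. Hence
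$$p_i\mu_i(x)-\frac{p_i}{q_i}r_i(x)=p_i\mu_i(x+1).$$
So $r_i$ is as in Definition 1, and $\mu_i$ is nonincreasing.

Now fix sets $S_i$ for the sensors with $q_i<1$. Given the past, the probability of scheduling one of these sensors with $X_i(t)\in S_i$ is at most the probability that one of them is available, namely
$$1-\prod_{i:\,q_i<1}(1-q_i)^{\mathbf 1\{X_i(t)\in S_i\}}.$$
This expression is concave in the exponents. Average over the past and over $t$, apply Jensen's inequality, and pass to the limit. This gives (1), so $J^*\ge\mathcal L^\star$.

Scheduling a uniformly random sensor has finite cost, so feasible profiles exist. The same compactness argument shows that the minimum in Definition 1 is attained.

*Upper bound.* Given a feasible profile, use a fresh $\rho$-list in every slot. An ON sensor then updates with probability $\alpha_i$. By Lemma 2 and (2), $\mathbb EX_i(t)\le1/\alpha_i-1\le2m_i$.

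*Sharpness.* Take two sensors with CSI, $p=(\frac12,1)$ and $w=(W,1)$. The profile with $\mu_1(0)=1$ and $\mu_2$ uniform on $\{0,1\}$ is feasible, so $\mathcal L^\star\le\frac12$.

A policy of cost at most 1 passes over an ON sensor 1 in at most a fraction $1/W$ of the slots. If sensor 1 is ON and served in each of the $x$ slots before $t$, then $X_2(t)\ge x$. Thus $J^*\ge\sum_{x\ge1}(2^{-x}-x/W)^+$, which tends to 1 as $W\to\infty$. ∎

*Comparison with [1].* By (2), $m_i\ge p_im_i\ge\frac12(p_iq_i/\rho_i-p_i)$. The Cauchy–Schwarz inequality then gives
$$\mathcal L^\star\ge\tfrac12\Big[\Big(\sum_i\sqrt{w_ip_iq_i}\Big)^2-\sum_iw_ip_i\Big].$$
This is the bound of [1] both for full CSI and for no CSI. Applying the same argument to $n^+$ and $n^-$ separately gives their bound for partial CSI.

### C. Proof of Theorem 2

We may assume $\delta\le1$. Take $K=\lfloor\delta^{-1/73}\rfloor$. If $K$ is below a suitable absolute constant, the bound $\mathbb EX_i(t)\le2m_i$ from Appendix B suffices. So assume that $\varepsilon$ is small. All $O(\cdot)$ constants below are absolute.

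By (2), every non-heavy sensor satisfies
$$q_i=\rho_i/\alpha_i\le\varepsilon^{-8}\rho_i\le\kappa:=\varepsilon^{65}.\tag{4}$$
Every sensor satisfies
$$h_i\le\varepsilon^{-8}\beta_i,\qquad p_i\beta_i\le q_i\beta_i\le\rho_i\le\delta.\tag{5}$$

Given the entire past, an available sensor is nominated with probability $\tilde h_i$, in good and bad slots alike. A non-light sensor therefore has a virtual update with probability $p_ih_i(Y_i)$. It follows that each clock is a Markov chain with respect to the history of the whole system.

Its reference law is stationary. For medium clocks this follows from $\mu_i(y)(1-h_i(y))=\mu_i(y+1)$. Heavy clocks move around a cycle and leave every state with the same probability $Kp_i\beta_i$. Refreshing preserves both laws. It also ensures that the transition kernel $P_i$ satisfies
$$\|P_iu\|_\infty\le(1-\gamma_i)\|u\|_\infty\tag{6}$$
whenever $u$ has mean zero under the reference law.

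**Lemma 3 (Weak correlation).** *If $0\le g_i\le\varepsilon^{-8}\rho_i$ for all $i$, then $\operatorname{Var}\sum_ig_i(Y_i(t))=O(\varepsilon^{40})$ for every $t$.*

*Proof.* Light clocks are constant, so we ignore them. Condition on the past, and let $\Lambda_i$ denote the value used in Step 3. Clock $i$ can change only on $E_i\cup F_i$, where:

- $E_i$ is the event that $i$ is nominated and $\Lambda_i=1$.
- For a medium sensor, $F_i$ is the event that $\Lambda_i=1$ or the clock is refreshed.
- For a heavy sensor, $F_i$ is the event that its advance coin succeeds, or it is refreshed, or $\Lambda_i=1$ and its Step 3 coin succeeds.

The Step 3 coin succeeds with probability at most $h_i$. Using (5), and $\beta_i>\varepsilon^8$ for medium sensors,
$$\mathbb P(E_i)+\mathbb P(F_i)\le b_i:=4\varepsilon^{-8}p_i\beta_i .$$

Let $i\ne j$. The events $F_i$ and $F_j$ are independent. The events $E_i$ and $E_j$ are disjoint in a good slot and independent in a bad one. The events $E_i$ and $F_j$ are independent given $\Lambda_j$. Turning $\Lambda_j$ ON can only make $E_i$ less likely and $F_j$ more likely, so $\mathbb P(E_i\cap F_j)\le\mathbb P(E_i)\mathbb P(F_j)$. Altogether, both clocks change with probability at most $b_ib_j$.

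For bounded $u$ and $v$, the conditional covariance of the increments of $u(Y_i)$ and $v(Y_j)$ is therefore at most $8b_ib_j\|u\|_\infty\|v\|_\infty$ in absolute value. Equivalently,
$$\Big|\mathbb E\big[u(Y_i(t+1))v(Y_j(t+1))\mid\text{past}\big]-P_iu(Y_i(t))\,P_jv(Y_j(t))\Big|\le8b_ib_j\|u\|_\infty\|v\|_\infty .$$
Take $u$ and $v$ with mean zero, and iterate back to time 1, when the clocks are independent. By (5) and (6),
$$\big|\mathbb E\,u(Y_i(t))v(Y_j(t))\big|\le\frac{8b_ib_j}{\gamma_i}\|u\|_\infty\|v\|_\infty\le128\,\varepsilon^{-17}\delta\,\|u\|_\infty\|v\|_\infty .$$
Since $\sum_i\rho_i\le1$, the variance is at most $\varepsilon^{-16}\delta+128\varepsilon^{-33}\delta=O(\varepsilon^{40})$. ∎

Next we reduce membership in $\mathcal P$ to a one-parameter test. For $\theta\in[0,1]$, define
$$\Phi(\theta)=\sum_iq_i\big(h_i(Y_i)-\theta\big)^+,\qquad\psi(\theta)=\sup_{N\ge0}\big(1-e^{-N}-\theta N\big)=1-\theta+\theta\ln\theta .$$

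**Lemma 4.** *If $\Phi(\theta)\le\psi(\theta)+2\varepsilon^6$ for all $\theta\in[0,1]$, then the slot is good.*

*Proof.* Fix a set $S$ of sensors. Let $L$ be its light members, $M=S\setminus L$ and $N=q(S)$. We must show $z(S)\le f(S)$.

Suppose $N\le\sigma$. We have $z(L)\le\rho(L)\le f(L)$. Add the members of $M$ one at a time. Sensor $i$ raises $f$ by at least $(1-N)q_i\ge(1-\sigma)q_i\ge z_i$, so the claim holds.

Suppose $N>\sigma$. Taking $\theta=e^{-N}$ gives
$$\sum_{i\in S}q_ih_i\le\theta N+\Phi(\theta)\le1-e^{-N}+2\varepsilon^6\le f(S)+2\varepsilon^6 .$$
By the definition of the reduced demands,
$$z(S)=\sum_{i\in S}q_ih_i-\varepsilon\big(q(L)-\rho(L)\big)-\sigma\sum_{i\in M}q_ih_i,$$
and both subtracted terms are nonnegative. There are three cases.

- If $\sum_{i\in M}q_ih_i\ge\sigma/4$, the second subtracted term is at least $\varepsilon^4/4\ge2\varepsilon^6$.
- If $q(L)\ge\sigma/4$, then $\rho(L)\le f(L)$ and (3) give $q(L)-\rho(L)\ge q(L)-1+e^{-q(L)}-\kappa\ge\sigma^2/48-\kappa$. So the first subtracted term is at least $2\varepsilon^6$.
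- Otherwise, $z(S)\le\sigma/2\le1-e^{-\sigma}\le f(S)$. ∎

**Lemma 5.** *Every slot is bad with probability $O(\varepsilon^{28})$.*

*Proof.* Let $\theta\ge\varepsilon^7$. Heavy sensors have $h_i\le\varepsilon^7$, so they contribute nothing to $\Phi(\theta)$. In (1), take $S_i=\{y:h_i(y)>\theta\}$ for medium sensors, $S_i=\mathbb N$ for light sensors with $\alpha_i>\theta$, and $S_i=\emptyset$ otherwise. With $N=\sum_iq_i\mu_i(S_i)$, inequalities (1), (3) and (4) give
$$\mathbb E\Phi(\theta)=\sum_ir_i(S_i)-\theta N\le\psi(\theta)+\kappa .$$

For $\theta<\varepsilon^7$, we use $\Phi(\theta)\le\Phi(0)$ and
$$\mathbb E\Phi(0)\le\sum_i\rho_i\le1\le\psi(\theta)+\varepsilon^6 .$$

Put $N_u=\sum_iq_i\mathbf 1\{h_i>u\}$, so that $\Phi(\theta)=\int_\theta^1N_u\,du$. By Lemma 4, a bad slot forces
$$|\Phi(0)-\mathbb E\Phi(0)|+\int_{\varepsilon^7}^1|N_u-\mathbb EN_u|\,du>\varepsilon^6 .$$
By (4) and (5), Lemma 3 applies to $\Phi(0)$ and to each $N_u$ with $u\ge\varepsilon^7$. The left side thus has second moment $O(\varepsilon^{40})$. Markov's inequality finishes the proof. ∎

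It remains to bound the real ages. A light sensor that is ON is served with probability at least $\tilde h_i$ in every slot, whichever list is used. Since $1-\alpha_i\le m_i\le\varepsilon$, Lemma 2 gives
$$\mathbb EX_i(t)\le\frac{(1+\varepsilon)m_i}{1-2\varepsilon}.$$

Now fix a non-light sensor and drop its index. Since $m>\varepsilon$,
$$1/\beta=2m+1\le3m/\varepsilon.\tag{7}$$
Let $A(t)$ indicate availability, and let $Z(t)$ count the available slots since the last real update. With CSI, $X=Z$. Without CSI, the true states in unscheduled slots are independent of the schedule and the updates. In both cases,
$$\mathbb EX(t)\le(p/q)\,\mathbb EZ(t).\tag{8}$$

Call a virtual update *ideal* if the sensor was nominated and the fallback coin failed. In a good slot, an ideal update is a real update. Given this sensor's own clock, availabilities and virtual updates, each virtual update is ideal independently with probability $(1-\sigma)^2$. Let $\hat Z(t)$ count the available slots since the last ideal update. Both counters start at 0.

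**Lemma 6.** $(p/q)\,\mathbb E\hat Z(t)\le(1+O(\varepsilon))m$.

*Proof.* Let $\tau$ be the slot of the first ideal update, and $\tau_1$ the slot of the first virtual update. Let $\tau_0$ be the slot of the first virtual update when refreshes are suppressed. By stationarity,
$$\mathbb E\hat Z(t)=\sum_{k=1}^{t-1}\mathbb P(A(1)=1,\ \tau>k)\le\mathbb E[A(1)(\tau-1)].$$

*Without refreshes.* For a medium sensor, the number of ON slots before $\tau_0$ is independent of the ON pattern. It is at least $k$ with probability $\sum_y\mu(y+k)$, so it has law $\mu$. Hence $\mathbb E\tau_0=(m+1)/p$ and $\mathbb E[A(1)(\tau_0-1)]=m$.

For a heavy sensor started at $y$, the mean of $\tau_0$ is $(K-y+1)/(Kp\beta)$. Hence $\mathbb E\tau_0=(1+\varepsilon)/(2p\beta)$. The clock does not move backwards before $\tau_0$, so $\mathbb E[A(1)(\tau_0-1)]\le q\,\mathbb E\tau_0$.

In both cases,
$$\gamma\,\mathbb E\tau_0\le\varepsilon,\qquad(p/q)\,\mathbb E[A(1)(\tau_0-1)]\le(1+\varepsilon)^2m .$$

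*Effect of refreshes.* Given the unrefreshed run, a refresh occurs before slot $\tau_0$ with probability at most $\gamma(\tau_0-1)$. The wait then restarts as an independent copy of $\tau_1$. Summing over restarts gives $\mathbb E\tau_1\le\mathbb E\tau_0/(1-\varepsilon)$. Consequently,
$$\mathbb E[A(1)(\tau_1-1)]\le(1+\gamma\mathbb E\tau_1)\,\mathbb E[A(1)(\tau_0-1)]\le\frac{\mathbb E[A(1)(\tau_0-1)]}{1-\varepsilon}.$$

*Effect of non-ideal updates.* Virtual updates form a renewal process, of rate $p\alpha$ for a medium sensor and $p\beta$ for a heavy one. Their gaps thus have mean at most $1/(p\beta)$. The expected number of gaps between $\tau_1$ and $\tau$ is $(1-\sigma)^{-2}-1\le3\sigma$, and $\tau-\tau_1$ is independent of $A(1)$. By (7),
$$(p/q)\,\mathbb E[A(1)(\tau-\tau_1)]\le3\sigma/\beta\le9\varepsilon m .$$
Combining the three estimates proves the lemma. ∎

Finally, let $\Delta=(Z-\hat Z)^+$. A real update resets $\Delta$ to 0. Because of the fallback coin, this has conditional probability at least $\sigma p\beta$ in every slot. Otherwise $\Delta$ changes only at an ideal update in a bad slot, when it becomes at most $Z+1$. Whether a slot is bad is determined by the past, so (5) gives
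$$\mathbb E\Delta(t+1)\le(1-\sigma p\beta)\,\mathbb E\Delta(t)+\varepsilon^{-8}p\beta\;\mathbb E\big[(Z(t)+1)\mathbf 1\{t\text{ is bad}\}\big].$$

Lemma 2 applies to $Z$ with $b=\sigma\beta p/q$. By the Cauchy–Schwarz inequality and Lemma 5, the last expectation is $O(\varepsilon^{14})/b$. Solving the recursion from $\Delta(1)=0$ and using (7),
$$\frac pq\,\mathbb E\Delta(t)\le\varepsilon^{-10}\cdot\frac{O(\varepsilon^{14})}{\sigma\beta}=O(\varepsilon)\,m .$$
Together with (8) and Lemma 6, this gives $\mathbb EX(t)\le(1+O(\varepsilon))m$. Since $\varepsilon\le2\delta^{1/73}$, the theorem follows. ∎

### D. Proof of Theorem 3

Let $\kappa=\max_ip_i\le\frac12$. For a feasible profile, put $t_x=\sum_ip_i\mu_i([x,\infty))$. Then $t_0=\lambda$, and the cost is $\frac1\lambda\sum_{x\ge1}t_x$. Taking $S_i=[x,\infty)$ in (1) and using (3),
$$t_x-t_{x+1}\le1-e^{-t_x}+\kappa .$$
The map $t\mapsto t-1+e^{-t}$ is increasing and 1-Lipschitz on $[0,\infty)$. By induction, $t_x\ge\lambda_x-x\kappa$. Theorem 1 now gives $\liminf J^*\ge\frac1\lambda\sum_{x\ge1}\lambda_x$.

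For the converse, give every sensor the law
$$\mu(x)=\frac{\lambda_x-\lambda_{x+1}}\lambda=\frac{1-e^{-\lambda_x}}\lambda .$$
Since $\lambda_x\downarrow0$, this is a nonincreasing mass function. Its mean is $\frac1\lambda\sum_{x\ge1}\lambda_x<\infty$, and the shares sum to $1-e^{-\lambda}$.

Given sets $S_i$, define $\phi(u)=\sum_{i:\,x\in S_i}p_i/\lambda$ for $u\in(\lambda_{x+1},\lambda_x]$. Then $0\le\phi\le1$ and $\int_0^\lambda\phi=N:=\sum_ip_i\mu(S_i)$. Therefore
$$\sum_ir_i(S_i)=\int_0^\lambda\phi(u)e^{-u}\,du\le1-e^{-N}.$$
By (3), the profile is feasible. Its shares are at most $\kappa$, so Theorem 2 completes the proof. ∎

### E. Proof of Theorem 4

**(a)** Suppose both ages are 0 and both channels are ON. The policy passes over one of the sensors, say sensor 2, with probability at least $\frac12$. Set $p_1=\eta$ and $p_2=\eta^2$, and let $J_T$ be the expected average cost over $T$ slots.

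The expected rate of entries into $\{X_2\ge1\}$ is at least $(1-J_T)\eta^3/2$. The expected rate of exits is at most $\eta^2J_T$. These rates differ by at most $1/T$, so $J^\pi\ge\eta/(2+\eta)\ge\eta/3$. On the other hand, giving priority to sensor 2 costs at most $\eta^2/(1-\eta^2)$, by Lemma 2.

**(b)** Fix a small $\lambda>0$. Take $2k$ sensors with $k\ge1/\lambda$ and $p=\lambda/k$. Let $w_i=pv_i$, where $v_i=\frac52$ for $k$ sensors (class 1) and $v_i=1$ for the rest (class 2). We compare the Whittle policy with the *linear* policy, which serves the ON sensor with the largest $v_i(X_i+1)$. Ties are broken by any fixed rule. The constants in $O(\cdot)$ do not depend on $k$ or $\lambda$.

Under either policy, a sensor that is the only one ON is served. Lemma 2 gives $\mathbb P(X_i\ge x)\le(2\lambda)^x$. The all-zero state is reachable from every state, so we may work in the stationary regime.

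For $i\ne j$, the event $\{X_i\ge1,X_j\ge1\}$ is entered with probability at most $2p(2\lambda)^2+2\lambda p^2=O(p\lambda^2)$ per slot. It is left with conditional probability at least $p(1-2\lambda)$. So it has probability $O(\lambda^2)$.

Call a sensor a *loser* if it is ON and not served. Stationarity gives
$$p\,\mathbb P(X_i\ge1)=\mathbb P(i\text{ loses}),\qquad p\,\mathbb EX_i=\mathbb E[(X_i+1)\mathbf 1\{i\text{ loses}\}].$$
Hence $J=\mathbb E\sum_{\text{losers}}v_i(X_i+1)$. From this sum subtract $\sum_{\rm ON}v_i-\max_{\rm ON}v_i$, taken as 0 if no sensor is ON, and call the remainder the *excess*. The subtracted quantity has the same mean $J_0=O(\lambda^2)$ under both policies.

The excess vanishes if at most one sensor is ON, and it is always $O(\sum_{\rm ON}X_i)$. By the bounds above, slots with three or more ON sensors contribute $O(\lambda^4)$ to its mean. So do slots with two ON sensors whose ages sum to at least 2.

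What remains are slots with exactly two ON sensors, of ages 0 and 1. The excess is zero unless the older sensor is in class 2 and the other is in class 1. On that event:

- The Whittle policy compares $3$ with $\frac52$, serves the older sensor, and has excess $\frac32$.
- The linear policy compares $2$ with $\frac52$, serves the other sensor, and has excess $1$.

Under either policy, the expected number of class 2 losers per slot is
$$\Big(k^2+\tbinom k2\Big)p^2+O(\lambda^3)=\tfrac32\lambda^2+O(\lambda^3).$$
This number equals $\sum_{j\in\text{class 2}}p\,\mathbb P(X_j\ge1)$. The event above therefore has probability $\frac32\lambda^3+O(\lambda^4)$, and
$$J^{\rm Whittle}-J^{\rm linear}=\tfrac34\lambda^3+O(\lambda^4),\qquad J^{\rm linear}=O(\lambda^2).$$
For a sufficiently small fixed $\lambda$, the ratio of the two costs is at least $1+c$ for all $k\ge1/\lambda$. Since $J^*\le J^{\rm linear}$, letting $k\to\infty$ proves the claim. ∎
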